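# An Elementary Convergence Proof for Load-Spillage Power Control in Cellular Data Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an elementary, self-contained proof that the load-spillage algorithm of Hande, Rangan, Chiang and Wu converges to the utility-optimal SIR assignment under power or interference constraints. The network is connected, the noise is positive, and the utilities are smooth, increasing and strictly concave in log SIR. The algorithm may start from any positive loads and any nonzero price vector. Both step sizes must be small, and the price step must be small relative to the load step.**

The simplification is a closed form for the Lagrangian in terms of the loads. Its concavity and gradient can then be read off, and the ascent property is a sum of squares. One Lyapunov function handles the simultaneous update of loads and prices. The same computation treats the spectral-radius constraint as $\rho\to1$, provided that the limiting problem has a solution.

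## I. Introduction

Uplink power control determines the Signal-to-Interference Ratio (SIR) of each mobile in a cellular network. In the early 1990s, Zander [2] described the feasible SIRs by a spectral radius, and Foschini and Miljanic [3] showed how to reach a feasible target using local measurements. In a data network the target must also be chosen. Hande, Rangan, Chiang and Wu [1] gave a distributed way to choose it, based on loads, spillages and prices. Their main result [1, Theorem 4] is that this algorithm converges to the SIR assignment of maximum utility.

The argument in [1] has five ingredients:

1. derivative formulas for matrix inverses;
2. a positivity lemma;
3. the convexity theorem of Boche and Stanczak [4];
4. a KKT computation;
5. an appeal to saddle-point theory [5] for the simultaneous update.

The first two are stated there without proof. The last leaves two questions open: how the step sizes must be related, and why the iterates avoid prices at which the Lagrangian has no maximizer. The subject is surveyed in [6], and different iterations are analyzed in [7], [8]. We know of no simpler proof for the iteration of [1].

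The proof below uses only calculus, elementary convexity and the Perron-Frobenius theorem. Its main points are as follows.

- *Write the Lagrangian in closed form.* In load coordinates it contains no matrix inverse. Three short lemmas then replace the first four ingredients above.
- *Treat both updates and both constraint types at once.* We assume positive noise, a connected network, and smooth increasing utilities that are strictly concave in log SIR. Theorem 1 gives convergence from every nonzero initial price when the ratio of price step to load step is small and the load step is then small.
- *Make the step-size condition explicit.* An example shows that, without a condition on the ratio, the optimum can be linearly unstable for arbitrarily small steps.
- *Recover the spectral-radius case.* Theorem 2 is a precise form of the limit statement [1, Theorem 3], assuming that the limiting optimum exists.

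Three ideas are borrowed. The identity behind the closed form is the power balance of uplink-downlink duality [9], with multipliers acting as noise in the dual network as in [10]. The quadratic form in our Lemma 2 is that of [1, Lemma 6], and we expand it as one expands the Dirichlet form of a Markov chain. The Lyapunov function has the form used for gradient descent-ascent by Yang, Kiyavash and He [11]; see also [12]. No theorem from these works is used.

Section II states the model and the algorithm. Section III derives the closed form and its consequences. Section IV proves convergence, and Section V concludes. The appendices deal with degenerate initial prices and give the instability example.

## II. Feasibility and Utility Maximization

### A. System Setup

Products, quotients and logarithms of vectors are componentwise. We write $|\cdot|$ for the Euclidean norm, $D(\gamma)$ for $\mathrm{diag}(\gamma)$, and $\mathrm{spr}$ for the spectral radius. We use the following parts of the Perron-Frobenius theorem for an irreducible nonnegative matrix $T$ [13].

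- **(PF1)** Up to scale, $T$ has exactly one nonnegative eigenvector. It is positive, with eigenvalue $\mathrm{spr}(T)$.
- **(PF2)** If $x\succ0$, $Tx\preceq x$ and $Tx\ne x$, then $\mathrm{spr}(T)<1$.
- **(PF3)** If $\mathrm{spr}(T)<1$, then all entries of $(I-T)^{-1}$ are positive.

There are $M\ge2$ links, with an irreducible nonnegative gain matrix $G$. The noise is $\eta\succ0$, as in Theorem 1 and Appendix D of [1]. The powers $p$, interferences $q$ and SIRs $\gamma$ satisfy

$$q=Gp+\eta,\qquad p=\gamma q. \tag{1}$$

By (PF2) and (PF3), these equations give a continuous one-to-one correspondence between powers $p\succ0$ and points of

$$\mathbf B=\{\gamma\succ0:\mathrm{spr}(GD(\gamma))<1\}.$$

### B. Utility Maximization

Let $U(\gamma)=\sum_iU_i(\gamma_i)$. Each $U_i$ is strictly increasing, strictly concave in $\log\gamma_i$, and twice differentiable with $U_i''$ bounded on compact subsets of $(0,\infty)$. It follows that $U_i(0+)=-\infty$, and that

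$$w_i=\gamma_iU_i'(\gamma_i)$$

is a positive decreasing function of $\gamma_i$. The derivative bounds in [1] are stated globally, which is incompatible with $U_i(0+)=-\infty$. We need them only locally.

The problem is

$$\text{maximize }U(\gamma)\quad\text{subject to }\gamma\in\mathbf B,\quad g:=Ap-b\preceq0. \tag{2}$$

The power constraint $p\preceq p^m$ is the case $(A,b)=(I,p^m)$. The interference constraint $q\preceq q^m$ is the case $(A,b)=(G,q^m-\eta)$. In both cases $A$ is nonnegative with no zero row or column. We assume feasibility, which means $b\succ0$. The Lagrangian is $\mathcal L(\gamma,\nu)=U(\gamma)-\nu^Tg$.

### C. The Load-Spillage Algorithm

A *state* is a pair of a load vector $s\succ0$ and a price vector $\nu\succeq0$ with $\nu\ne0$.

Algorithm 1—**Load-Spillage Iteration** [1, Algorithm 4]:

- Parameters: load step $\delta_1>0$ and price step $\delta=\delta[t]>0$.
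- Initialize: any state $(s[0],\nu[0])$.

1) Compute the spillage $r=G^Ts+A^T\nu$ and assign $\gamma=s/r$.
2) Obtain the corresponding $p$ and $q$ from (1).
3) Set $s^+=s+\delta_1(w/q-s)$ and $\nu^+=\max(\nu+\delta g,0)$.

Continue from $(s^+,\nu^+)$.

*Remark:* The price $\nu=0$ has to be excluded. It gives $\mathrm{spr}(GD(\gamma))=1$, so step 2 has no solution. That the iterates avoid this price is part of what we prove.

We write $\Delta\nu=\nu^+-\nu$ and

$$z=\frac{w}{sq}-\mathbf 1,\qquad\text{so that}\qquad s^+-s=\delta_1sz .$$

## III. The Lagrangian in Load Coordinates

### A. The Closed Form

For $s\succ0$ and $\nu\succeq0$, define

$$F(s,\nu)=U\!\left(\frac{s}{G^Ts+A^T\nu}\right)-\eta^Ts+b^T\nu. \tag{3}$$

Its gradient is Lipschitz on compact subsets of this domain.

*Lemma 1:* For $\nu\ne0$, the map $s\mapsto\gamma$ is a bijection from the positive vectors onto $\mathbf B$. At every state,

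$$\nu^TAp=\eta^Ts, \tag{4}$$

and hence $\mathcal L(\gamma,\nu)=F(s,\nu)$.

*Proof:* The equation $\gamma=s/r$ reads $(I-D(\gamma)G^T)s=D(\gamma)A^T\nu$. Its right side is nonnegative and nonzero, so the bijection follows from (PF2) and (PF3). Next, $rp=r\gamma q=sq$. Summing the components gives $s^TGp+\nu^TAp=s^TGp+\eta^Ts$. ■

### B. The Ascent Direction

*Lemma 2:* At every state,

$$\nabla_sF=qz-G(pz),\qquad \nabla_\nu F=-g-A(pz), \tag{5}$$

and $E:=(sz)^T\nabla_sF$ satisfies

$$E=\frac12\sum_{i,j}s_iG_{ij}p_j(z_i-z_j)^2+\frac12\sum_i\big(\eta_is_i+(A^T\nu)_ip_i\big)z_i^2. \tag{6}$$

*Proof:* Differentiating (3) gives $\nabla_sF=w/s-G(w/r)-\eta$ and $\nabla_\nu F=b-A(w/r)$. Substituting $w/s=q(\mathbf1+z)$ and $w/r=p(\mathbf1+z)$ gives (5). Thus

$$E=\sum_is_iq_iz_i^2-\sum_{i,j}s_iG_{ij}p_jz_iz_j .$$

Write $s_iq_i=\frac12(s_iq_i+r_ip_i)$ and expand $q_i$ and $r_i$ to obtain (6). ■

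### C. Concavity and Regular Prices

Let $\Phi(\nu)=\sup_sF(s,\nu)$. Call a price *regular* if it is nonzero and this supremum is attained, and *irregular* otherwise. A state is regular if its price is.

*Lemma 3:*

(a) $F(\cdot,\nu)$ is strictly concave in $\sigma=\log s$. If $\hat s$ is its maximizer, then $|s-\hat s|\le C|\nabla_sF(s,\nu)|$, with $C$ uniform for $s,\hat s$ in a compact set of positive vectors.

(b) The regular prices form a relatively open subset of $\{\nu\succeq0\}$, on which $\Phi$ is continuous. If $N$ is a compact set of regular prices, then $\{(s,\nu):\nu\in N,\ F\ge c\}$ is compact for every $c$.

*Proof:* (a) Each $\log r_i$ is the logarithm of a sum of exponentials, so it is convex in $\sigma$. Hence $\log\gamma_i$, and therefore $U(\gamma)$, is concave in $\sigma$. The remaining term $-\eta^Te^\sigma$ is strictly concave. Monotonicity of the gradient of the concave part gives

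$$\sum_i\eta_i(s_i-\hat s_i)(\sigma_i-\hat\sigma_i)\le(s\nabla_sF)^T(\hat\sigma-\sigma),$$

and the bound follows by Cauchy-Schwarz.

(b) Regard $F$ as a function of $(\sigma,\nu)$, and let $\sigma_0$ be the maximizer at a regular price $\nu_0$. By strict concavity and continuity, there is $a>0$ such that

$$F(\sigma,\nu)\le F(\sigma_0,\nu)-a|\sigma-\sigma_0|$$

whenever $|\sigma-\sigma_0|=1$ and $\nu$ is near $\nu_0$. Concavity extends this to $|\sigma-\sigma_0|\ge1$. So near $\nu_0$, the function $\Phi$ is a maximum over a fixed ball, and the sets $\{\sigma:F\ge c\}$ are uniformly bounded. Finitely many such neighborhoods cover $N$. ■

## IV. Convergence to the Utility-Optimal SIR Assignment

### A. Power and Interference Constraints

On regular states, let $V$ be the dual function plus the amount by which the loads fail to attain it:

$$V=\Phi+(\Phi-F).$$

*Lemma 4:* For every compact set $K$ of regular states there are $c,\varepsilon>0$ with the following property. If $\delta_1\le\varepsilon$ and $\delta\le\varepsilon\delta_1$, then a step from $K$ leads to a regular state, and

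$$V^+\le V-c\,\delta_1|z|^2-\frac{|\Delta\nu|^2}{2\delta}. \tag{7}$$

*Proof:* The step has size $O(\varepsilon)$. By Lemma 3(b), for small $\varepsilon$ the new state is regular, and both it and the maximizer $\hat s$ of $F(\cdot,\nu^+)$ stay in fixed compact sets. All constants below therefore depend only on $K$.

Lemma 3(a) and (5) give $|\hat s-s|=O(|\nabla_sF(s,\nu^+)|)=O(|z|+|\Delta\nu|)$. Put

$$X=|z||\Delta\nu|+|\Delta\nu|^2+\delta_1^2|z|^2.$$

Taylor's formula and (5) give

$$\begin{aligned}
\Phi^+-\Phi&\le F(\hat s,\nu^+)-F(\hat s,\nu)=-g^T\Delta\nu+O(X),\\
F^+-F&=\delta_1E-g^T\Delta\nu+O(X).
\end{aligned}$$

By (6), $E\ge2c|z|^2$ on $K$ for some $c>0$. Since $\Delta\nu=\max(\delta g,-\nu)$, we also have $g^T\Delta\nu\ge|\Delta\nu|^2/\delta$. Hence

$$V^+-V\le-2c\,\delta_1|z|^2-|\Delta\nu|^2/\delta+CX .$$

Finally, $C|z||\Delta\nu|\le C^2\delta|z|^2+|\Delta\nu|^2/(4\delta)$. So (7) holds once $(C^2+C)\varepsilon\le c$ and $C\varepsilon^2\le1/4$. ■

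The next lemma shows that irregular prices repel the iteration.

*Lemma 5:*

(a) Along a sequence of states with $\nu$ bounded and $z\to0$, the loads are bounded. If $p$ is also bounded, then a subsequence converges to a regular state.

(b) For each irregular price $\beta$ there is $\theta>0$, independent of the step sizes, such that no step from a state with $|\nu-\beta|_1\le\theta$ and $|z|\le\theta$ decreases $|\nu-\beta|_1$.

*Proof:* (a) We use $s(\mathbf1+z)=w/q$. If $s_i$ is the largest load and $s_i\ge1$, then $\gamma_i=s_i/r_i$ is bounded away from zero. So $w_i/q_i\le w_i/\eta_i$ is bounded, and hence so is $s$.

If $p$ is bounded, then so are $q$ and $\gamma\preceq p/\eta$. Thus $w/q$, and hence $s$, is bounded away from zero. By (4), so is $|\nu|$. A subsequence therefore converges to a state with $z=0$. By (5) and concavity, its load maximizes $F(\cdot,\nu)$.

(b) A step changes $|\nu-\beta|_1$ by at least

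$$\delta\Big(\sum_{k:\,\beta_k=0}g_k-\sum_{k:\,\beta_k>0}|g_k|\Big).$$

Consider any sequence of states with $\nu\to\beta$ and $z\to0$. By (a), $|p|\to\infty$, so $\sum_kg_k\to\infty$. But $\nu^TAp=\eta^Ts$ is bounded, so $g_k$ is bounded whenever $\beta_k>0$. The bracket thus tends to $+\infty$ along every such sequence, which gives $\theta$. ■

*Theorem 1:* Under the assumptions of Section II, problem (2) has a unique solution $\gamma^*$. For every initial state there is $\varepsilon>0$ such that the following hold.

(a) For each $\kappa\in(0,\varepsilon]$ and all sufficiently small $\delta_1$, depending on $\kappa$, Algorithm 1 with $\delta=\kappa\delta_1$ is defined for all $t$, and $\gamma[t]\to\gamma^*$.

(b) If $\nu[0]$ is regular, the same conclusion holds whenever $\delta_1\le\varepsilon$, $\delta[t]\le\varepsilon\delta_1$ and $\sum_t\delta[t]=\infty$.

*Proof:* We prove (b), with one $\varepsilon$ for all initial states in a given compact set $K_0$ of regular states. This contains (a) for a regular start. Appendix B shows that a run from an irregular start enters such a set $K_0$, which gives (a) in that case too.

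*Step 1: A compact set.* Let $V_0=\max_{K_0}V$, and fix $\gamma^0\in\mathbf B$ whose powers satisfy $Ap^0\preceq b/2$. By Lemma 1,

$$V\ge\Phi(\nu)\ge U(\gamma^0)+b^T\nu/2 .$$

So $V\le V_0$ implies a bound $|\nu|\le R$, and also $F=2\Phi-V\ge2U(\gamma^0)-V_0$.

The irregular prices of norm at most $R$ form a compact set. For each of them take $\theta$ from Lemma 5(b), smaller than its $\ell^1$ distance to the prices in $K_0$. Finitely many of the open balls $|\nu-\beta_j|_1<\theta_j/2$ cover this set. Let $K$ consist of the regular states with $V\le V_0$ whose price lies in none of these balls. Then $K\supseteq K_0$, and $K$ is compact by Lemma 3(b).

*Step 2: The iterates stay in $K$.* Suppose they do so up to time $t$. By Lemma 4, the next state is regular with $V\le V_0$, and

$$\sum_{\tau\le t}\Big(c\,\delta_1|z[\tau]|^2+\frac{|\Delta\nu[\tau]|^2}{2\delta[\tau]}\Big)\le V_0-U(\gamma^0). \tag{8}$$

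Hence only $O(1/\delta_1)$ of these steps have $|z|>\min_j\theta_j$. Call them exceptional. Every step moves $\nu$ by $O(\varepsilon\delta_1)$.

Consider the last time up to $t+1$ at which $|\nu-\beta_j|_1\ge\theta_j$. By Lemma 5(b), this distance has since decreased only in the first step and in exceptional steps. So at time $t+1$ it is at least $\theta_j-O(\varepsilon)$, with a constant independent of $t$. For small $\varepsilon$ this exceeds $\theta_j/2$, and the next state is in $K$.

*Step 3: The limit.* By (7), $V$ decreases to a limit $V_\infty$. By (8), $z\to0$. So at every limit state the load maximizes $F(\cdot,\nu)$, and $F=\Phi=V_\infty$.

Since $\sum\delta[t]=\infty$, (8) also gives a convergent subsequence along which $\Delta\nu/\delta=\max(g,-\nu/\delta)\to0$. Mark its limit with a star. As $\delta$ is bounded, $g^*\preceq0$ and $\nu^{*T}g^*=0$. Thus $\gamma^*$ is feasible and $U(\gamma^*)=V_\infty$.

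Now let $\gamma'$ be any feasible point and $(s,\nu)$ any limit state. Then

$$U(\gamma')\le\mathcal L(\gamma',\nu)\le\Phi(\nu)=V_\infty .$$

So $\gamma^*$ is optimal. If $\gamma'$ is optimal, equality holds throughout, and $\gamma'$ maximizes $\mathcal L(\cdot,\nu)$. By Lemmas 1 and 3(a), the only maximizer is the SIR vector of $(s,\nu)$. This proves both uniqueness and $\gamma[t]\to\gamma^*$. ■

*Remarks:*

1) Part (b) covers a constant price step as well as the diminishing choice $\delta_0/t$ of [1], for small $\delta_0$.
2) Irregular starts are degenerate. Every $\nu\succ0$ is regular, and under the hypothesis of Theorem 2 below, so is every $\nu\ne0$ (Appendix A). The argument of [1] takes the existence of the Lagrangian maximizer for granted. Wherever that is justified, the proof above needs no appendix.

### B. Optimization over the ρ-Optimal Boundary

Let $\mathbf B_\rho=\{\gamma\succ0:\mathrm{spr}(GD(\gamma))\le\rho\}$ and $\Gamma(s)=s/(G^Ts)$. For $\rho<1$, Algorithm 3 of [1] assigns $\gamma=\rho\Gamma(s)$ and updates the loads as above, without prices.

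Replacing $s$ by $s/(1-\rho)$ and $q$ by $(1-\rho)q$ leaves the update unchanged. The rescaled interference solves

$$q=\rho\,GD(\Gamma(s))\,q+(1-\rho)\eta,\qquad s^Tq=s^T\eta. \tag{9}$$

By (PF1) and (PF3), this system has a unique nonnegative solution for each $0<\rho\le1$. The solution is positive and depends only on the ray of $s$. Being unique and locally bounded, it is continuous in $(s,\rho)$. At $\rho=1$ it defines the *limiting iteration*, in which $q$ is the Perron vector used in the proof in [1].

*Theorem 2:* Let $G$, $\eta$ and $U$ be as in Section II, and suppose that $U$ attains its maximum over $\mathbf B_1$ at $\gamma^\circ$. Fix $s[0]\succ0$. For all sufficiently small $\delta_1$, the limiting iteration has $\gamma[t]\to\gamma^\circ$, and the iterations with $\rho<1$ satisfy

$$\lim_{\rho\uparrow1}\ \limsup_{t\to\infty}|\gamma[t]-\gamma^\circ|=0 .$$

The maximizers of $U$ over $\mathbf B_\rho$ also tend to $\gamma^\circ$.

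*Proof:* By (PF1), $\Gamma$ maps the positive rays bijectively onto the SIRs of spectral radius one, and these include $\gamma^\circ$. Since $\log\Gamma$ is concave in $\log s$ and $U$ is increasing and strictly concave in $\log\gamma$, the function $F_0=U\circ\Gamma$ is strictly concave in $\log s$ modulo scaling. Represent rays by points $x\succ0$ with $|x|_1=1$. The superlevel sets of $F_0$ are then compact and shrink to its maximizer $x^\circ$. Let $K=\{x:F_0(x)\ge F_0(s[0])-1\}$.

Write the rescaled load as $s=nx$, and put $d_\rho(x)=w/q$. The next load lies on the ray of $(1-h)x+hd_\rho$, where

$$h=\frac{\delta_1}{(1-\delta_1)n+\delta_1},\qquad n^+=(1-\delta_1)n+\delta_1|d_\rho|_1 .$$

On $K\times[\frac12,1]$, the norm $|d_\rho|_1$ is bounded above and away from zero, and rescaling only increases $n[0]$. So while $x\in K$, we have $h=O(\delta_1)$ uniformly in $\rho$, and $h$ is bounded away from zero on each run.

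For $\rho=1$, the computation of Lemma 2 applies with $\eta=\nu=0$ and $z=d_1/x-\mathbf1$. Irreducibility and (6) give $E\ge c|z-z_1\mathbf1|^2$ on $K$. If $E=0$, then $z$ is constant and $\nabla F_0=0$ by (5), so $x=x^\circ$. The new ray contains

$$x+\frac{h}{1+hz_1}\,x(z-z_1\mathbf1),$$

and $x^T\nabla F_0=0$. By Taylor's formula, $F_0$ therefore gains at least $hE/2$ when $\delta_1$ is small. Since $d_\rho\to d_1$ uniformly on $K$, for general $\rho$ we obtain

$$F_0^+-F_0\ge h\big(E(x)/2-e_\rho\big),\qquad e_\rho\to e_1=0. \tag{10}$$

Fix $\theta\in(0,\frac12)$. On the part of $K$ where $F_0\le F_0(x^\circ)-\theta$, the function $E$ is bounded away from zero. For $\rho$ equal or close to $1$, (10) shows that $F_0$ gains at least $hE/4$ there and loses at most $\theta$ elsewhere in $K$. So the iterates stay in $K$, and from some time on $F_0\ge F_0(x^\circ)-2\theta$. Letting $\theta\to0$ proves both convergence claims.

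Finally, $U(\rho\Gamma(x))\le F_0(x)$, so a maximizer $\rho\Gamma(x_\rho)$ over $\mathbf B_\rho$ exists. It satisfies $F_0(x_\rho)\ge U(\rho\gamma^\circ)\to F_0(x^\circ)$, and hence $x_\rho\to x^\circ$. ■

## V. Conclusion

The convergence of the load-spillage algorithm rests on the identity $rp=sq$. Summed over the links, it removes the matrix inverse from the Lagrangian. Used link by link, it turns the ascent property into a sum of squares. What remains is one Taylor estimate and a check that the prices stay regular. Our step-size thresholds come from compactness, and explicit thresholds that each base station could compute would be useful in practice.

## Appendix A: Sufficient Conditions for Regularity

Suppose $\nu\succ0$, so that $\mu=A^T\nu\succ0$. As a function of $p$,

$$\mathcal L\le b^T\nu+\sum_i\big(U_i(p_i/\eta_i)-\mu_ip_i\big).$$

Since $U_i$ grows at most logarithmically, each summand is bounded above and tends to $-\infty$ as $p_i\to0$ or $p_i\to\infty$. So the maximum is attained.

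Suppose instead that $\nu\ne0$ and the hypothesis of Theorem 2 holds. Then $F\le F_0(s)-\eta^Ts+b^T\nu$. On a superlevel set of $F(\cdot,\nu)$, the ray of $s$ therefore stays in a compact set, and $|s|$ and $\gamma$ are bounded. If $|s|\to0$ there, then $\gamma_i\to0$ wherever $\mu_i>0$, which forces $F\to-\infty$. So the superlevel sets are compact, and the maximum is attained.

## Appendix B: Irregular Initial Prices

Let $\delta=\kappa\delta_1$, and consider the first $n=\lceil1/\delta\rceil$ steps. We show that for small $\kappa$, and then small $\delta_1$, the run enters a compact set of regular states that does not depend on $\kappa$ or $\delta_1$. Constants without subscripts depend only on the problem and the initial state.

*Bounds on the state.* We have $s[t]\succeq(1-\delta_1)^ns[0]$, so the loads have a positive lower bound that depends on $\kappa$ but not on $\delta_1\le\frac12$. If $|\nu|_1\le\eta^Ts/|b|_1$, then (4) gives $\sum_kg_k\ge0$, so $|\nu|_1$ does not decrease. Otherwise it decreases by at most $\delta|b|_1$. Thus, for small $\delta_1$, $|\nu|_1$ also has a positive lower bound independent of $\delta_1$, and all these iterates are states.

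Put $\Lambda=4|\eta|_1/\min_kb_k$. Consider the region $s\preceq S\mathbf1$, $|\nu|\le\Lambda S$, with $S$ large enough to contain the initial state. In this region the lower bounds make every step $O_\kappa(\delta_1)$.

- If $s_i\ge S/2$, then $\gamma_i$ has a positive lower bound independent of $S$. For large $S$ this gives $w_i/q_i\le S/2$, so $s_i$ does not increase.
- If $|\nu|\ge\Lambda S/2$, then $\nu^Tg=\eta^Ts-b^T\nu\le-|\eta|_1S$. So $|\nu^+|\le|\nu+\delta g|\le|\nu|$ for small $\delta_1$.

Hence, for small $\delta_1$, the run stays in this region, with $S$ independent of $\kappa$.

*A window with moderate powers.* Summing $\Delta\nu\succeq\delta g$ shows that the mean of $Ap$ over the $n$ steps is at most $\nu[n]+b$. So the mean of $|p|$ is at most a constant $P$. Fix $H\ge4$, and let $\kappa\le1/H$ and $N=\lceil H/\delta_1\rceil\le n$. In some window of $N$ consecutive steps, the mean of $|p|$ is at most $2P$.

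Within this window, let $\chi[t]$ be the indicator of $|p[t]|\le4P$, so that $\sum\chi\ge N/2$. When $\chi=1$, we have $w/q\succeq a\mathbf1$ for a constant $a>0$. Therefore $s\succeq au\mathbf1$, where $u\in[0,1]$ starts the window at $0$ and obeys $u^+=u+\delta_1(\chi-u)$. Summing the increments of $u$ and of $u^2$ gives, for $\delta_1\le1/16$,

$$\sum u\ge\sum\chi-\frac1{\delta_1}\ge\frac N4,\qquad \sum\chi u\ge\sum u^2-\frac{\delta_1N}2\ge\frac N{32}.$$

So at least $N/64$ times have $\chi=1$ and $u\ge1/64$. Call these times good. At good times the state lies in

$$K_1=\{(a/64)\mathbf1\preceq s\preceq S\mathbf1,\ \ |\nu|\le\Lambda S,\ \ |p|\le4P\}.$$

By (4) this is a compact set of states, and it does not depend on $H$.

*A good time with small $z$.* Between the first and last good times, $s\succeq(a/64)(1-\delta_1)^N\mathbf1\succeq c_H\mathbf1$. So $w/q$ is bounded in terms of $H$, and Taylor's formula gives

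$$F^+-F\ge\delta_1E-C_H(\delta_1^2+|\Delta\nu|).$$

Over the window, $\sum|\Delta\nu|\le\delta\sum|g|=O(\kappa H)$. Since $F$ is bounded on $K_1$, summing from the first good time to the last gives

$$\delta_1\sum E\le C+C_H'(\delta_1+\kappa)\le C+1$$

for small $\kappa$ and $\delta_1$. By (6), $E\ge0$ at all times and $E\ge c|z|^2$ on $K_1$. The sum includes at least $N/64-1$ good times, so for small $\delta_1$ one of them has $|z|^2\le C'/H$.

By Lemmas 5(a) and 3(b), the compact set $K_0=K_1\cap\{|z|^2\le C'/H\}$ consists of regular states once $H$ is large. Fix such an $H$, then take $\kappa$ small, and then $\delta_1$ small. The run enters $K_0$. ■

## Appendix C: Instability at a Fixed Step Ratio

Take four links with the power constraint $p\preceq\mathbf1$. For small $e>0$, let $G$ be the circulant matrix with first row $(0,1-3e,e,e)$. Let $\eta=e\mathbf1$ and $U_i(\gamma_i)=(1-\gamma_i^{-e})/e$. The state $s=\mathbf1$, $\nu=e\mathbf1$ has $\gamma=p=q=w=\mathbf1$, so it is an optimal fixed point.

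With $\delta=\kappa\delta_1$, first-order perturbations $(\sigma,u,y)$ of $(s,\nu,p)$ satisfy

$$(I-G)y=(I-G^T)\sigma-u,\qquad \Delta\sigma=-\delta_1\big(\sigma+Gy+e(I-G)y\big),\qquad \Delta u=\kappa\delta_1y .$$

On the vector $(1,\mathrm i,-1,-\mathrm i)$, the matrices $G$ and $G^T$ act as $a=-e+(1-4e)\mathrm i$ and $\bar a$. The linearized iteration therefore has eigenvalues $1+\delta_1\lambda$, where

$$(1-a)\lambda^2+\big(1-|a|^2+e|1-a|^2+\kappa\big)\lambda+\kappa=0 .$$

For $\kappa=1/30$ and $e=0$, one root is $(1-3\mathrm i)/20$. So for a fixed small $e>0$ there is a root with positive real part, and $|1+\delta_1\lambda|>1$ for every $\delta_1>0$. With $\delta=\delta_1/30$, the optimum of this network is linearly unstable however small the steps are.

## References

[1] P. Hande, S. Rangan, M. Chiang, and X. Wu, "Distributed uplink power control for optimal SIR assignment in cellular data networks", *IEEE/ACM Transactions on Networking*, vol. 16, no. 6, 2008.

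[2] J. Zander, "Performance of optimum transmitter power control in cellular radio systems", *IEEE Transactions on Vehicular Technology*, vol. 41, no. 1, pp. 57-62, 1992.

[3] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence", *IEEE Transactions on Vehicular Technology*, vol. 42, no. 4, pp. 641-646, 1993.

[4] H. Boche and S. Stanczak, "Convexity of some feasible QoS regions and asymptotic behavior of the minimum total power in CDMA systems", *IEEE Transactions on Communications*, vol. 52, no. 12, pp. 2190-2197, 2004.

[5] R. T. Rockafellar, "Saddle-points and convex analysis", in *Differential Games and Related Topics*, North-Holland, 1971.

[6] M. Chiang, P. Hande, T. Lan, and C. W. Tan, "Power control in wireless cellular networks", *Foundations and Trends in Networking*, vol. 2, no. 4, pp. 381-533, 2008.

[7] E. Karamad, R. S. Adve, and J. Chow, "Power control and interference management in dense wireless networks", arXiv:1211.2487, 2012.

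[8] C. W. Tan and S. Chen, "DIFFRACT: Neuralized utility maximization for wireless networks by differentiable programming", arXiv:2606.07114, 2026.

[9] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality", *IEEE Transactions on Information Theory*, vol. 49, no. 8, 2003.

[10] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints", *IEEE Transactions on Signal Processing*, vol. 55, no. 6, 2007.

[11] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems", arXiv:2002.09621, 2020.

[12] T. Lin, C. Jin, and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems", arXiv:1906.00331, 2019.

[13] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.
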